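# On the Worst-Case Number of Distinct Centers in RBF Regression with ℓ₀ Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study radial basis function (RBF) regression with free centers, a ridge penalty on weights and centers, and an ℓ₀ penalty on the weights. We ask how many distinct centers a nearly optimal model needs when the number of terms is not capped and centers may be repeated. For $N$ observations and any radial function, we prove that $\frac N2\log_2(1/\varepsilon)+O(N\log\log(1/\varepsilon))$ distinct centers suffice to match the objective value of any model within a factor $1+\varepsilon$, as $\varepsilon\to0$. For the Gaussian function, the leading term, including the constant $1/2$, is attained in the worst case over data and penalty parameters. This holds in every fixed input dimension $p\ge2$, provided that $\log(1/\varepsilon)=o(N^{p-1})$. The extremal instances have a very small ridge parameter.

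**Keywords** Sparse optimization · Radial basis functions · Representer theorems · Integer Carathéodory bounds

**Mathematics Subject Classification (2020)** 90C26 · 90C11 · 41A30

## 1 Introduction

This paper concerns the sparse RBF regression problem

$$\min_{\lambda\in\mathbb R^K,\ c_1,\dots,c_K\in\mathbb R^p}\ \Big\|\sum_{j=1}^K\lambda_j a(c_j)-v\Big\|^2+\mu\sum_{j=1}^K\big(\lambda_j^2+\|c_j\|^2\big)+\eta\|\lambda\|_0, \tag{1}$$

where $u_1,\dots,u_N\in\mathbb R^p$ are the inputs, $v\in\mathbb R^N$ collects the outputs, $\mu,\eta>0$, and $a(c)=(\phi(\|u_i-c\|))_{i=1}^N$ for a radial function $\phi$. Without the last term, (1) is a classical training problem for RBF networks [1, 2]. Lapucci and Sortino [3, Sect. 4.2] added the ℓ₀ term for situations where the right number of centers is unknown. They showed that the cluster points of inexact alternate minimization on (1) satisfy first-order optimality conditions.

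In [3], the number of terms is restricted to $K\le N$. Representer theorems make this look natural: $N$ basis functions suffice for kernel methods [4], and Carathéodory-type arguments give bounds of the same size for total variation penalties and for ReLU networks with weight decay [5, 6]. These results do not cover (1). We therefore remove the cap on $K$ and ask: *how many distinct centers are needed to come within a factor $1+\varepsilon$ of the optimal value?*

Our answer has two parts. First, for every $\phi$, every dataset, all penalty parameters and every $\varepsilon\in(0,1]$, it suffices to use

$$N\Big(\tfrac12\log_2\tfrac1\varepsilon+2\log_2\log_2\tfrac4\varepsilon+15\Big) \tag{2}$$

distinct centers. Second, for Gaussian $\phi$ and any fixed $p\ge2$, there are instances with small $\mu$ that require $(\frac12-o(1))N\log_2(1/\varepsilon)$ distinct centers, as $\varepsilon\to0$ with $\log(1/\varepsilon)=o(N^{p-1})$. In this range, and to leading order, every $N$ additional centers divide the worst-case relative gap by four.

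The closest results we know concern sparse nonnegative integer combinations of vectors [7, 8]. We compare with them in Remark 1.

Section 2 fixes the terminology. The upper bound is proved in Sect. 3 and the lower bound in Sect. 4. Section 5 combines them and relates them to alternate minimization, and Sect. 6 lists the limitations and open questions.

## 2 Models with Repeated Centers

A *model* $M$ is a finite list of terms $(\lambda_j,c_j)$, of any length. We write $F(M)$ for its objective value in (1), and $D(M)$ for the number of distinct centers among its terms with nonzero weight. Deleting a term with zero weight never increases $F$.

Let $F^\star$ be the infimum of $F$. We call $M$ *$\varepsilon$-optimal* if $F(M)\le(1+\varepsilon)F^\star$. A model that is at least as good as the empty one has at most $\|v\|^2/\eta$ nonzero weights. Hence $F^\star$ is the value of (1) for every large $K$, and by coercivity it is attained when $\phi$ is continuous.

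Centers do get repeated. Take $N=1$, $u_1=0$ and the Gaussian function $\phi(\rho)=\exp(-\gamma\rho^2)$. For $v\neq0$, the best model with $K$ nonzero weights has all its centers at the origin and has value $\mu v^2/(\mu+K)+\eta K$. For large $|v|$, the best $K$ is about $|v|\sqrt{\mu/\eta}$. Thus the number of terms cannot be bounded in terms of $N$. Terms with a common center can be merged when the regressor is evaluated, so $D(M)$ is the relevant measure of size.

The reason for the repetition is the inequality $\eta+\mu\lambda^2\ge2\sqrt{\eta\mu}\,|\lambda|$, familiar from convex relaxations of sparse ridge regression [9]. It is tight only for $|\lambda|=\sqrt{\eta/\mu}$. The penalty thus resembles an ℓ₁ penalty whose mass comes in units of a preferred size, which links our question to integer programming.

**Remark 1** Eisenbrand and Shmonin [7] used a pigeonhole exchange to prove that a solvable integer system $Ax=b$, $x\ge0$, with $N$ rows has an integer solution with at most $2N\log_2(4N\|A\|_\infty)$ nonzero entries. Kuhlmann, Oertel and Weismantel [8] studied approximate solutions with $k$ nonzero entries. For integer columns generating a simplicial cone, they obtained errors decaying like $2^{-k/N}$, with factors depending on a basis determinant and on the sizes of the columns. They also showed that some dependence on the matrix is unavoidable in their setting.

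We borrow the pigeonhole exchange. In our setting, a correction of the weights removes all dependence on the data, and a choice of sign makes the loss quadratic in the exchange error. The lower bound faces a further difficulty: the columns must be Gaussian, and a competing model is free to move its centers and to use real weights.

## 3 Compression Analysis

In this section $\phi$ is arbitrary. Averaging the weights of terms with a common center, and deleting terms with zero weight, lets us pass to a *reduced* model without increasing $F$ or $D$. Such a model has distinct centers $c_1,\dots,c_D$, and $c_j$ appears $n_j\ge1$ times, always with the same weight $\lambda_j\ne0$. With $a_j=a(c_j)$,

$$F(M)=\Big\|\sum_{j}n_j\lambda_ja_j-v\Big\|^2+\sum_jn_j\big(\mu\lambda_j^2+\mu\|c_j\|^2+\eta\big). \tag{3}$$

We shall delete some groups of terms and double others, a standard device in sparsification [10]. A small set of groups absorbs the resulting error. We select this set by a determinant argument known from optimal design [11].

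**Lemma 1** *Let $M$ be a reduced model with $D\ge2N$. There exist $J\subset\{1,\dots,D\}$ with $|J|=D-2N+1$ and vectors $b_j\in\mathbb R^N$, $j\in J$, with $\sum_{j\in J}\|b_j\|^2\le F(M)$, such that the following holds. For every $\xi\in\{-1,0,1\}^J$ there are models $M^+$ and $M^-$, using only centers of $M$, in which $c_j$ has multiplicity $(1\pm\xi_j)n_j$ for $j\in J$, and*

$$\min\{F(M^+),F(M^-)\}\le F(M)+\Big\|\sum_{j\in J}\xi_jb_j\Big\|^2 .$$

**Proof** Put $\alpha_j=\sqrt{n_j}\,a_j$. Among the sets $S$ of $2N-1$ indices, choose one maximizing the determinant of

$$G=\mu I+\sum_{i\in S}\alpha_i\alpha_i^\top ,$$

and let $J$ be its complement.

Fix $j\in J$ and put $H=G+\alpha_j\alpha_j^\top$. For $i\in S\cup\{j\}$ we have

$$\det(H-\alpha_i\alpha_i^\top)=(1-\alpha_i^\top H^{-1}\alpha_i)\det H .$$

By the choice of $S$, the smallest of the $2N$ numbers $\alpha_i^\top H^{-1}\alpha_i$ is the one with $i=j$. Their sum is $\operatorname{tr}(I-\mu H^{-1})\le N$, so $\alpha_j^\top H^{-1}\alpha_j\le1/2$. By the Sherman–Morrison formula, this number equals $g/(1+g)$ with $g=\alpha_j^\top G^{-1}\alpha_j$. Hence $g\le1$.

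Define $b_j=\sqrt\mu\,n_j\lambda_jG^{-1/2}a_j$. Then $\|b_j\|^2\le\mu n_j\lambda_j^2$, which gives $\sum_{j\in J}\|b_j\|^2\le F(M)$.

Given $\xi$, let $\delta=\sum_{j\in J}\xi_jn_j\lambda_ja_j$. To obtain $M^\pm$, change the multiplicities in $J$ as stated, and replace the weight $\lambda_i$ by $\lambda_i\mp a_i^\top G^{-1}\delta$ for each $i\in S$. The residual changes by

$$\pm\big(\delta-(G-\mu I)G^{-1}\delta\big)=\pm\mu G^{-1}\delta .$$

Formula (3) remains an upper bound for $F(M^\pm)$ if some weight becomes zero. When we average it over the two signs, all terms linear in $\xi$ cancel. Therefore

$$\begin{aligned}\tfrac12\big(F(M^+)+F(M^-)\big)-F(M)&\le\mu^2\|G^{-1}\delta\|^2+\mu\sum_{i\in S}(\alpha_i^\top G^{-1}\delta)^2\\&=\mu\,\delta^\top G^{-1}\delta=\Big\|\sum_{j\in J}\xi_jb_j\Big\|^2 .\qquad\square\end{aligned}$$

We next find a vector $\xi$ that removes many centers for either sign. The argument is a form of Beck's partial coloring method [12].

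**Lemma 2** *Let $b_1,\dots,b_L\in\mathbb R^N$ and $B>0$ satisfy $\sum_j\|b_j\|^2\le B$, and suppose that $t=L/N\ge13$. Then there is $\xi\in\{-1,0,1\}^L$, with more than $N/2$ entries of each sign, such that*

$$\Big\|\sum_j\xi_jb_j\Big\|^2\le\theta(t)B,\qquad\theta(t)=2178\,t^4\,4^{-t}.$$

**Proof** The mean of $\|\sum_j\sigma_jb_j\|^2$ over $\sigma\in\{-1,1\}^L$ is at most $B$. So at least $2^{L-1}$ sign vectors give a sum in the ball of radius $\sqrt{2B}$ about the origin.

Put $\rho=33t^22^{-t}$, which is at most $1$ for $t\ge13$. By the usual volume bound, that ball is covered by at most $(3/\rho)^N$ balls of radius $\rho\sqrt{2B}$. Classify these sign vectors by the first small ball containing their sum and by the value of $\sum_j\sigma_j$, which has $L+1$ possibilities. Since $2(L+1)\le2(1+t)^N\le(4t)^N$, some class has at least

$$\frac{2^L}{2(L+1)}\Big(\frac\rho3\Big)^N\ge\Big(\frac{11t}4\Big)^N>(et)^N\ge\sum_{i=0}^N\binom Li$$

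elements. It therefore contains two vectors $\sigma,\sigma'$ that differ in more than $N$ places.

The vector $\xi=(\sigma-\sigma')/2$ has more than $N$ nonzero entries, and they sum to zero. Moreover, $\|\sum_j\xi_jb_j\|^2\le2\rho^2B=\theta(t)B$. □

Iterating the two lemmas gives the upper bound.

**Proposition 1** *For every model $M$ and every $\varepsilon\in(0,1]$, there is a model $M'$, using only centers of $M$, such that $F(M')\le(1+\varepsilon)F(M)$ and $D(M')$ is at most the quantity in (2).*

**Proof** Put $E=\log_2(1/\varepsilon)$ and

$$t_0=E/2+2\log_2(E+2)+13,$$

so that (2) equals $(t_0+2)N$. Start by reducing $M$. While the current model has $D>(t_0+2)N$, apply Lemmas 1 and 2 with $t=(D-2N+1)/N>t_0$, keep the better of $M^+$ and $M^-$, and reduce it.

Each step multiplies $F$ by at most $1+\theta(t)$ and lowers $t$ by more than $1/2$. In particular, the process stops. On $[13,\infty)$, the function $\theta$ is decreasing and satisfies $\theta(t+\frac12)\le0.6\,\theta(t)$. Counting from the last step backwards, the values of $\theta$ used have sum at most

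$$\sum_{i\ge0}\theta(t_0+i/2)\le5445\,t_0^4\,4^{-t_0}=5445\Big(\frac{t_0}{E+2}\Big)^44^{-13}\varepsilon\le\frac\varepsilon2 .$$

The last inequality follows from $t_0\le15+2.5E\le7.5(E+2)$. Thus $F$ grows by a factor of at most $\exp(\varepsilon/2)\le1+\varepsilon$. □

The proof uses no property of the map $a$ and also works for $\eta=0$. Proposition 1 therefore holds for one-hidden-layer networks with a scalar output, squared loss, weight decay and any activation function.

## 4 Worst-Case Instances

We first construct a large point set that is pinned down by few exponential moments. We then turn these moments into Gaussian observations.

### 4.1 A Rigid Configuration

Let $\ell,r,m,q$ be positive integers with $\ell\le m^q$ and $r\le2\ell^3$, and put $s=\lceil\sqrt{rm}\rceil$. For integers $0\le k<r$ and $0\le y<\ell$, write

$$k=k_0+sk_1\quad(0\le k_0<s),\qquad y=\sum_{i=1}^qy_im^{i-1}\quad(0\le y_i<m).$$

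Let $Z\subset\mathbb Z^{q+1}$ consist of the points

$$z(k,y)=(k_0+y_1,\ y_1-sk_1,\ y_2,\dots,y_q).$$

With $e_i$ denoting the unit vectors, set $\pi=e_1-e_2$ and $\beta=e_1+\sum_{i=2}^qm^{i-1}e_{i+1}$. Then

$$\pi^\top z(k,y)=k,\qquad\beta^\top z(k,y)=k_0+y, \tag{4}$$

so $|Z|=r\ell$.

Let $X_i$ be the set of $i$-th coordinates of points of $Z$, and let $X=X_1\times\dots\times X_{q+1}$. We have $|X_1|\le s+m-1$, $|X_2|\le m\lceil r/s\rceil$, and $|X_i|\le m$ for $i\ge3$. On $X$, the form $\pi^\top x$ takes integer values between $1-m$ and $r+s+m-3$. The number $P$ of these values is thus at most $r+s+2m-3$. Define

$$\Psi=\{\nu e_i:\ 1\le i\le q+1,\ \nu=0,\dots,2|X_i|\}\ \cup\ \{\beta+\nu\pi:\ \nu=0,\dots,P-1\}.$$

Counting the zero vector once, we get

$$|\Psi|\le r+3s+\frac{2mr}s+2mq+4m-4\le r+5\sqrt{rm}+6mq. \tag{5}$$

When $mq$ is small compared with $r$, the set $Z$ thus has nearly $\ell$ points per element of $\Psi$.

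The next proof combines two familiar ideas: nonnegative polynomials that vanish on a support [13], and binary expansions that force large supports in integer programs (see, e.g., [7]).

**Lemma 3** *Let $\tau_1,\dots,\tau_K\in\mathbb R$ and $x_1,\dots,x_K\in\mathbb R^{q+1}$ satisfy*

$$\sum_{j=1}^K\tau_j2^{\psi^\top x_j}=\sum_{z\in Z}2^{\psi^\top z}\qquad\text{for all }\psi\in\Psi. \tag{6}$$

*Then $\sum_j(1+\tau_j^2)=2r\ell+\sum_j(\tau_j-1)^2$. If, in addition, $\sum_j(\tau_j-1)^2\le4^{-\ell-2}$, then $K=r\ell$ and the points $x_j$ are pairwise distinct.*

**Proof** Taking $\psi=0$ gives $\sum_j\tau_j=r\ell$, and the identity follows.

Under the additional hypothesis, $|\tau_j-1|\le2^{-\ell-2}$. Hence $\tau_j\ge1/2$ and $K\le2r\ell\le4\ell^4$. By the Cauchy–Schwarz inequality,

$$(K-r\ell)^2\le K\,4^{-\ell-2}\le\ell^4\,4^{-\ell-1}<1,$$

so $K=r\ell$.

For each $i$, the function

$$Q_i(x)=\prod_{\zeta\in X_i}\big(2^{e_i^\top x}-2^\zeta\big)^2$$

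is a linear combination of the functions $2^{\psi^\top x}$, $\psi\in\Psi$, and it vanishes on $Z$. By (6), $\sum_j\tau_jQ_i(x_j)=0$. Since the weights are positive, every $x_j$ lies in $X$.

Now fix $k\in\{0,\dots,r-1\}$ and put $J_k=\{j:\pi^\top x_j=k\}$. By Lagrange interpolation, a polynomial of degree less than $P$ in $2^{\pi^\top x}$ agrees on $X$ with the indicator of $\{\pi^\top x=k\}$. Multiply it by $2^{\beta^\top x}$ and apply (6) and (4). This gives

$$\sum_{j\in J_k}\tau_j2^{\nu_j}=2^\ell-1,\qquad\nu_j=\beta^\top x_j-k_0\in\mathbb Z .$$

The dyadic rational $T=\sum_{j\in J_k}2^{\nu_j}$ is therefore less than $2^{\ell+1}$, and

$$|T-(2^\ell-1)|\le2^{-\ell-2}\,T<\tfrac12 .$$

We claim that the finite binary expansion of $T$ has at least $\ell$ ones. If $T\ge2^\ell-1$, its integer part is $2^\ell-1$, which has $\ell$ ones. Otherwise its integer part is $2^\ell-2$, which has $\ell-1$ ones, and its fractional part is nonzero.

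A sum of powers of two has at most as many binary ones as summands, and strictly fewer if two summands coincide. Hence $|J_k|\ge\ell$ for each $k$. Since $K=r\ell$, the sets $J_k$ partition the indices and each has exactly $\ell$ elements. Within each of them, the exponents $\nu_j$ must then be distinct. So the points $x_j$ are pairwise distinct. □

### 4.2 Gaussian Datasets

For $p\ge2$ and a positive integer $\ell$, let

$$w_p(\ell)=\min\{mq:\ m,q\text{ positive integers},\ q\le p-1,\ m^q\ge\ell\}.$$

Taking $q=1$ shows that $w_p(\ell)\le\ell$.

**Proposition 2** *Let $\phi(\rho)=\exp(-\gamma\rho^2)$, let $\gamma,\eta>0$ and $p\ge2$, and let $N,\ell$ be positive integers. Put $\varepsilon_\ell=4^{-\ell}/(200\ell^5)$. There exist inputs $u_1,\dots,u_N\in\mathbb R^p$, a vector $\bar v\in\mathbb R^N$ and $\mu_0>0$ with the following property. For every $\mu\in(0,\mu_0]$ and outputs $v=\sqrt{\eta/\mu}\,\bar v$, every $\varepsilon_\ell$-optimal model satisfies*

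$$D(M)\ge N\ell\Big(1-\frac{13}\ell-12\sqrt{\frac{w_p(\ell)}N}\Big). \tag{7}$$

**Proof** We may assume that the right-hand side of (7) is positive. Write $\varepsilon=\varepsilon_\ell$ and $w=w_p(\ell)=mq$, with $m,q$ attaining the minimum.

*Parameters.* Set

$$n=\max\{1,\lfloor N/\ell^3\rfloor\},\qquad N_0=N/n\le2\ell^3,\qquad r=\big\lfloor N_0-11\sqrt{N_0w}\big\rfloor .$$

Since $n\le N$ and $w\le\ell$, we have $n\le\sqrt{nNw}\le\sqrt{Nw}+N/\ell$. Therefore

$$N\ge nr\ge N-12\sqrt{nNw}\ge N\Big(1-\frac{12}\ell-12\sqrt{\frac wN}\Big)>0. \tag{8}$$

In particular, $1\le r\le2\ell^3$ and $w\le N_0$. Take $Z$ and $\Psi$ as in Sect. 4.1, and embed them in $\mathbb R^p$ by appending zeros. By (5), $|\Psi|\le r+11\sqrt{N_0w}\le N_0$. In view of (8), it suffices to prove that $D(M)\ge nr(\ell-1)$.

*The dataset.* Choose $h>0$ such that $\exp(2\gamma h^2\|z\|^2)\le1+2\varepsilon$ for all $z\in Z$. For $\psi\in\Psi$, put $u_\psi=\frac{\ln2}{2\gamma h}\psi$. Then

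$$\exp(-\gamma\|u_\psi-c\|^2)=\exp(-\gamma\|u_\psi\|^2)\,\exp(-\gamma\|c\|^2)\,2^{\psi^\top c/h}. \tag{9}$$

Given a positive integer $R$, we use $n$ translated copies of these points as inputs:

$$u_\psi+iRe_1\qquad(\psi\in\Psi,\ i=1,\dots,n).$$

We add arbitrary further inputs to reach $N$. Let $\bar v^R$ be the vector of values, at the inputs, of the function

$$u\mapsto\sum_{i=1}^n\sum_{z\in Z}\exp(\gamma h^2\|z\|^2)\exp(-\gamma\|u-hz-iRe_1\|^2).$$

Multiplied by $\sqrt{\eta/\mu}$, this function is a model that fits $v=\sqrt{\eta/\mu}\,\bar v^R$ exactly. Consequently,

$$F^\star/\eta\le2(1+\varepsilon)nr\ell+C\mu R^2, \tag{10}$$

where $C$ does not depend on $\mu$ or $R$.

*Passage to the limit.* We claim that, for some $R$, the statement holds with $\bar v=\bar v^R$ and $\mu_0=R^{-3}$. Suppose not. Then for every $R$ there are $\mu\in(0,R^{-3}]$ and an $\varepsilon$-optimal model $M_R$ with

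$$D(M_R)<nr(\ell-1). \tag{11}$$

Delete its zero weights and write the others as $\sqrt{\eta/\mu}\,\kappa_j$. By (10), as $R\to\infty$,

$$\frac1\mu\Big\|\sum_j\kappa_ja(c_j)-\bar v^R\Big\|^2+\sum_j(1+\kappa_j^2)\le2(1+\varepsilon)^2nr\ell+o(1). \tag{12}$$

Thus the number of terms and the numbers $\kappa_j$ are bounded, and the residual in (12) tends to zero.

Pass to a subsequence along which the number of terms is constant and each $\kappa_j$ converges to some $\bar\kappa_j$. We may also assume that, for all $i$ and $j$, the vector $c_j-iRe_1$ either converges or tends to infinity in norm. For a given $j$, it converges for at most one $i$. In that case we assign term $j$ to copy $i$ and denote the limit by $\bar c_j$. We then put

$$\tau_j=\bar\kappa_j\exp(-\gamma\|\bar c_j\|^2),$$

and let $x_j$ consist of the first $q+1$ coordinates of $\bar c_j/h$.

At the inputs of copy $i$, terms not assigned to that copy contribute nothing in the limit. The contributions of the other copies to $\bar v^R$ also vanish there. By (9), the terms assigned to each copy satisfy (6).

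*Counting centers.* Let $\Sigma_i$ be the sum of $(\tau_j-1)^2$ over the terms assigned to copy $i$. Since $|\tau_j|\le|\bar\kappa_j|$, the identity in Lemma 3 and (12) give

$$\sum_{i=1}^n\Sigma_i\le2\big((1+\varepsilon)^2-1\big)nr\ell\le12\,\varepsilon n\ell^4\le\frac n\ell\,4^{-\ell-2}.$$

Hence at least $n-n/\ell$ copies have $\Sigma_i\le4^{-\ell-2}$. By Lemma 3, each of them has $r\ell$ terms with distinct limits $\bar c_j$. For large $R$ in the subsequence, we thus have $D(M_R)\ge(n-n/\ell)r\ell$, which contradicts (11). □

## 5 Consequences

### 5.1 The Worst-Case Number of Centers

For each instance, consider the least value of $D(M)$ over its $\varepsilon$-optimal models. Let $\Delta(N,p,\varepsilon)$ be the supremum of this value over all Gaussian instances with $N$ observations in $\mathbb R^p$ and all $\gamma,\mu,\eta>0$.

**Corollary 1** *As $\varepsilon\to0$,*

$$\Delta(N,p,\varepsilon)=\Big(\frac12+o(1)\Big)N\log_2\frac1\varepsilon$$

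*under either of the following conditions:*

*(a) $p\ge2$ is fixed and $\log(1/\varepsilon)=o(N^{p-1})$;*

*(b) $p\ge2+\log_2\log_2(1/\varepsilon)$ and $\log\log(1/\varepsilon)=o(N)$.*

*Moreover, uniformly over $p\ge2$ and $N\ge(\log_2(1/\varepsilon))^3$,*

$$\Delta(N,p,\varepsilon)=\frac N2\log_2\frac1\varepsilon+O\Big(N\log\log\frac1\varepsilon\Big).$$

**Proof** The upper bounds follow by applying Proposition 1 to a global minimizer.

For the lower bounds, let $\ell$ be the largest integer with $\varepsilon\le\varepsilon_\ell$. Then

$$\tfrac12\log_2(1/\varepsilon)-O(\log\log(1/\varepsilon))\le\ell\le\tfrac12\log_2(1/\varepsilon).$$

Every $\varepsilon$-optimal model is $\varepsilon_\ell$-optimal, so (7) applies. In case (a), $w_p(\ell)\le(p-1)\lceil\ell^{1/(p-1)}\rceil=o(N)$. In case (b), $w_p(\ell)\le2\lceil\log_2\ell\rceil=o(N)$. Under the last hypothesis, $w_p(\ell)/N\le\ell^{-2}$, and (7) gives at least $N(\ell-25)$ centers. □

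**Remark 2** Proposition 2 also applies to global minimizers. Fix $p\ge2$ and take $\ell=\lfloor N/(900(p-1))\rfloor^{p-1}$. For large $N$, the right-hand side of (7) is at least $N\ell/2$. On these instances, every minimizer has $\Omega(N^p)$ distinct centers, with a constant depending only on $p$. A bound linear in $N$ thus fails already in the plane.

### 5.2 Alternate Minimization

Compression can be combined with the method of [3] to obtain small models that also satisfy first-order conditions. Suppose that $a$ is continuously differentiable. Start from the model $M'$ of Proposition 1 and minimize exactly over the weights. Then run [3, Algorithm 1], which alternates Armijo gradient steps on the centers with exact updates of the weights. As suggested in [3, Sect. 4.2], delete each term whose weight becomes zero.

After an exact update, surviving terms with a common center have equal weights, since averaging them would otherwise lower the objective. Their center gradients are then equal, so they still share a center after the next step. Hence neither $F$ nor $D$ increases.

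There are finitely many deletions, and after the last one [3, Proposition 1] applies to the remaining terms. At every cluster point, the derivatives with respect to the centers and the nonzero weights vanish. The cluster point obeys the bound (2) and, by lower semicontinuity, has value at most $(1+\varepsilon)F(M)$.

## 6 Conclusions

We have bounded the number of distinct centers needed for nearly optimal RBF regression with ridge and ℓ₀ penalties, uniformly in the data, the radial function and the parameters. For the Gaussian function, in the ranges of Corollary 1, the worst case is asymptotically $\frac N2\log_2(1/\varepsilon)$.

Several questions remain. The compression relies on a pigeonhole search, for which we give no polynomial-time algorithm. The lower bound uses a very small ridge parameter, large outputs and widely spread inputs, so it does not describe typical data or a fixed value of $\mu$. Finally, we have not determined the worst case for one-dimensional inputs or for other radial functions.
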